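\documentclass[12pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Hidden Variables in Continuous Lyapunov Models]{On Identifying Quadratically Many Hidden Variables in Continuous Lyapunov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lyapunov equation, hidden variables, generic identifiability, Krylov space, Ornstein--Uhlenbeck process}

\begin{document}

\begin{abstract}
A continuous Lyapunov model describes one snapshot of a stationary linear diffusion. If only $p$ coordinates are observed, the data reduce to a $p\times p$ covariance matrix. We give a graphical condition under which this matrix determines, generically and up to finitely many possibilities, all direct effects, the dynamic effects of the hidden variables, and thus the law of the entire observed time series. The hidden variables may be confounders, mediators or parts of feedback loops, and every observed variable may have hidden parents. The condition admits of the order of $p^2$ hidden variables, which is optimal. When the graph is unknown, we show that a bounded number of reporters of one variable suffices to count the hidden variables in a sparse rooted network of any size.
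\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a directed graph that includes all self-loops, and let $M$ be a stable matrix supported on $G$, meaning that $M_{v,u}=0$ unless $u\to v$. The stationary solution of $dX=MX\,d\tau+\sqrt2\,dW$ has law $\mathcal N(0,\Sigma)$ at each time, where
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+2I=0.
\end{equation}
Suppose the nodes are split into a set $O$ of $p$ observed nodes and a set $H$ of hidden nodes. We ask what the snapshot covariance $\Sigma_{O,O}$ reveals about the dynamics.

These models, including their marginalization, were studied by \citet{varando}. Much is known when $H=\emptyset$. The drift $M$ is identifiable if $G$ has no $2$-cycles \citep{dettling}, the conditional independence relations have been determined \citep{boege}, and equivalence of acyclic graphs has been characterized \citep{amendola}. Recent work that allows latent variables includes \citet{seeventer}, on signs of effects, and \citet{vicente}. We know of no earlier criterion that identifies the hidden dynamics when $|H|$ grows faster than $p$.

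Our starting point is a construction of \citet{lumpp}. They lengthen a trek by inserting nodes that relax at rate $m$, expand $\Sigma$ in powers of $1/m$, and show that the relevant conditional covariances converge to those of the short trek. If the inserted nodes are hidden, they vanish from the model in the limit, but not at finite $m$. We show that traces of this kind can be disentangled for as many hidden nodes as the dimension of the data permits, up to a constant factor.

\medskip
\textbf{Notation.}
Write $G[S]$ for the subgraph induced by $S$. A \emph{cluster} is a weakly connected component $t$ of $G[H]$. Its observed parents and children form the sets $P_t$ and $C_t$. We assume $C_t\neq\emptyset$, since other clusters do not affect $X_O$. Partition
\[
M=\begin{pmatrix}A&B\\ F&D\end{pmatrix}
\]
according to $(O,H)$, and let $B_t,D_t,F_t$ be the parts belonging to $t$. The matrix $A$ holds the direct effects. The cluster $t$ acts on $X_O$ through its \emph{transfer function} and its \emph{noise spectrum},
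\[
K_t(s)=B_t(sI-D_t)^{-1}F_t,\qquad
\Phi_t(s)=2B_t(sI-D_t)^{-1}(-sI-D_t^T)^{-1}B_t^T ;
\]
compare \citet{goncalves}. Indeed, block inversion of $sI-M$ shows that $X_O$ has spectral density
\begin{equation}\label{eq:spectrum}
\frac1{2\pi}\,R(i\omega)\Big(2I+\sum_t\Phi_t(i\omega)\Big)R(-i\omega)^T,
\qquad R(s)=\Big(sI-A-\sum_tK_t(s)\Big)^{-1}.
\end{equation}
Hence
\[
\theta(M)=\big(A,(K_t,\Phi_t)_t\big)
\]
determines the law of the observed time series. A statement holds for \emph{generic} $M$ if it holds outside a proper algebraic subset of the stable matrices supported on $G$. We call $\theta$ \emph{finitely identifiable} if, for generic $M$, it takes only finitely many values on the set of all stable $M'$ supported on $G$ with $\Sigma'_{O,O}=\Sigma_{O,O}$.

For $v\in O$, let $\deg(v)$ be the number of other observed nodes adjacent to $v$, and let $k(v)$ be the total number of nodes in the clusters that have $v$ as a child. The \emph{load} of $v$ is $1+\deg(v)+k(v)$.

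A \emph{directed tree} has all edges pointing away from its root. A pair of node sets $(P,C)$ is \emph{$L$-spread} in a graph if the graph has, as subgraphs, pairwise node-disjoint directed trees $T_c$, $c\in C$, and $T'_u$, $u\in P$, each with at least $L$ nodes, such that
\begin{itemize}
\item $T_c$ has root $c$, and
\item $T'_u$ contains $u$ if $u\notin C$, and contains a parent of $u$ if $u\in C$.
\end{itemize}

\begin{example}\label{ex:single}
A cluster consisting of one node, with diagonal entry $-\mu$, incoming weights $f\in\R^p$ and outgoing weights $b\in\R^p$, has
\[
K_t(s)=\frac{bf^T}{s+\mu},\qquad \Phi_t(s)=\frac{2bb^T}{\mu^2-s^2}.
\]
If $G[O]$ is the path $1\to\dots\to p$ and the node mediates an effect of $u$ on $v>u$, then $(\{u\},\{v\})$ is $L$-spread for $L=\min(u,p-v+1)$.
\end{example}

Our main result is the following criterion.

\begin{theorem}\label{thm:main}
Let $r$ and $d$ be positive integers, and suppose that
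\begin{itemize}
\item[(i)] $G[O]$ has no $2$-cycles, and every observed node has load at most $d$;
\item[(ii)] for every cluster $t$, we have $|P_t|+|C_t|\le r$, and $(P_t,C_t)$ is $8r^3d$-spread in $G[O]$.
\end{itemize}
Then $\theta$ is finitely identifiable. In particular, for generic $M$, the matrix $\Sigma_{O,O}$ determines the direct effects and the law of the observed time series up to finitely many possibilities.
\end{theorem}

The clusters may have any internal structure, and the trees of different clusters may overlap. No node needs to be free of hidden parents. In a well connected graph the trees exist automatically, and the criterion then has the optimal order. Recall that a directed graph is \emph{$r$-connected} if it has more than $r$ nodes and is strongly connected after deletion of any set of fewer than $r$ nodes.

\begin{theorem}\label{thm:threshold}
Let $G[O]$ be $r$-connected and without $2$-cycles, and let $|P_t|+|C_t|\le r$ for all clusters.
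\begin{itemize}
\item[(a)] If every observed node has load at most $p/(8r^4)$, then $\theta$ is finitely identifiable.
\item[(b)] If every observed node is a child of at least $rp$ clusters, then the set of attainable matrices $\Sigma_{O,O}$ has nonempty interior, and no direct effect is finitely identifiable. More precisely, for generic $M$, every $A'$ supported on $G[O]$ and close to $A$ extends to a stable $M'$ supported on $G$ with $\Sigma'_{O,O}=\Sigma_{O,O}$.
\end{itemize}
\end{theorem}

For fixed $r$, the transition thus occurs at order $p$ hidden nodes per observed node, or order $p^2$ in total.

\begin{remark}\label{rem:entries}
Even the time series cannot separate matrices with the same $\theta$. Suppose, however, that each cluster is a single node or the interior of a path $u\to a_1\to\dots\to a_n\to v$ with no further edges. Then the hypotheses of Theorem~\ref{thm:main} make all of $M$ finitely identifiable, and the dimension of the marginal model equals the number of edges of $G$, counting self-loops.
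\end{remark}

\begin{remark}
Rescaling the coordinates reduces any positive diagonal noise matrix to $2I$, so noise levels need to be known only at the observed nodes. We do not prove that the finite ambiguity in Theorem~\ref{thm:main} is absent, and we do not determine the best constants.
\end{remark}

Section~\ref{sec:motivation} illustrates the phenomenon, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:threshold} is derived in Section~\ref{sec:connected}. Section~\ref{sec:reporters} gives a uniqueness result that needs neither a known graph nor direct edges among the observed nodes, provided one node has enough observed reporters. Two calculations are placed in the appendix.

\section{Motivating examples}\label{sec:motivation}

In a linear structural equation model with free error variances, a hidden mediator with one parent and one child can be absorbed into an edge weight and an error term. This fails in a Lyapunov model.

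\begin{example}
Take the path $1\to2\to3\to4\to5$ with diagonal entries $-1$ and edge weights $1$, except that $M_{4,3}=m$ and $M_{4,4}=-m$. Node $4$ is an inserted node of the kind used by \citet{lumpp}, and we hide it. Let $S=\{1,2,3\}$, $N=M_{S,S}$ and $x=\Sigma_{S,5}$. Columns $4$ and $5$ of \eqref{eq:lyap} give
\[
\Sigma_{S,3}=\Big(I-\frac1mN\Big)(I-N)x=x-\Big(1+\frac1m\Big)Nx+\frac1mN^2x .
\]
Since $\Sigma_{1,3}=1/4$, we have $x_1\ne0$, so $x,Nx,N^2x$ is a basis of $\R^3$. The matrix $N$ is determined by $\Sigma_{S,S}$. Hence the coefficient $1/m$ of $N^2x$ is a function of observed covariances. With a direct edge $3\to5$ in place of node $4$, it would be zero.
\end{example}

The example is too small for Theorem~\ref{thm:main}, but it shows the mechanism. A path of observed nodes generates a Krylov space whose dimension grows with its length, and hidden rates can be read off in this space. The theorem handles the interference among many hidden nodes.

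\begin{example}
Let $G[O]$ have the edges $i\to i+1$ and $i\to i+2$ modulo $p$, with $p\ge5$. This graph is $2$-connected and has no $2$-cycles. Let each observed node be the end of hidden paths with $k$ hidden nodes in total, starting at arbitrary observed nodes. All loads equal $k+5$. By Theorem~\ref{thm:threshold} and Remark~\ref{rem:entries}, every rate and every edge weight is finitely identifiable when $k\le p/128-5$. This allows $p^2/128-O(p)$ hidden nodes, each lying on a feedback loop.
\end{example}

\section{Proof of the main theorem}\label{sec:proof}

We couple the hidden nodes weakly and expand the covariance to first order. This turns the theorem into a question of linear independence, which we settle by moving one hidden rate at a time. Throughout, $\sym Y=Y+Y^T$. For stable $A$ and $D$, define $\Gamma$ and $\Pi$ by $\sym(A\Gamma)=-2I$ and $\sym(D\Pi)=-2I$, both symmetric.

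\begin{lemma}\label{lem:expansion}
Let $A$ be stable, and let $D$ be close to a diagonal matrix with distinct negative entries. Denote its eigenvalues by $-\mu_a$ and its spectral projections by $Q_a$, $a\in H$. Put
\[
U_a=BQ_aF,\qquad Z_a=BQ_a\Pi B^T,\qquad Y_a=(U_a\Gamma+Z_a)(\mu_aI-A^T)^{-1}.
\]
For $a\in t$, the matrix $U_a$ is supported on $C_t\times P_t$ and $Z_a$ on $C_t\times C_t$, and
\begin{equation}\label{eq:partial}
K_t(s)=\sum_{a\in t}\frac{U_a}{s+\mu_a},\qquad
\Phi_t(s)=\sum_{a\in t}\Big(\frac{Z_a}{\mu_a+s}+\frac{Z_a^T}{\mu_a-s}\Big).
\end{equation}
If $B$ and $F$ are replaced by $B/\sqrt m$ and $F/\sqrt m$, the drift is stable for large $m$, and
\begin{equation}\label{eq:expansion}
\Sigma^{(m)}_{O,O}=\Gamma+\frac1m\Gamma^{(1)}+O\Big(\frac1{m^2}\Big),
\qquad \sym(A\Gamma^{(1)})=-\sum_{a\in H}\sym Y_a .
\end{equation}
The expansion may be differentiated with respect to $A,B,F,D$.
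\end{lemma}

\begin{proof}
The matrices $D$ and $\Pi$ are block diagonal over the clusters, which gives the supports. Formula \eqref{eq:partial} follows from $(sI-D)^{-1}=\sum_aQ_a/(s+\mu_a)$ and $2I=(sI-D)\Pi+\Pi(-sI-D^T)$.

Let $\varepsilon=m^{-1/2}$. Near $\varepsilon=0$, the solution of \eqref{eq:lyap} is analytic in $\varepsilon$ and the other parameters. Changing the sign of $X_H$ shows that its diagonal blocks are even in $\varepsilon$, while $\Sigma_{H,O}=\varepsilon\Xi+O(\varepsilon^3)$. The $(H,O)$ and $(O,O)$ blocks of \eqref{eq:lyap} give
\[
D\Xi+\Xi A^T+F\Gamma+\Pi B^T=0,\qquad \sym(A\Gamma^{(1)}+B\Xi)=0 .
\]
Multiplying the first equation by $BQ_a$ yields $BQ_a\Xi=Y_a$. Summing over $a$ gives $B\Xi=\sum_aY_a$.
\end{proof}

For a pair $(P,C)$, call $\Gamma e_u$, $u\in P$, and $e_c$, $c\in C$, its \emph{generators}. The trees enter only through the next lemma, which is proved in the appendix.

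\begin{lemma}\label{lem:krylov}
Let $(P,C)$ be $L$-spread in a graph, and let $A$ be a generic stable matrix supported on that graph. Then the vectors $A^jg$, with $g$ a generator and $0\le j<L$, are linearly independent.
\end{lemma}

For $S\subseteq O$, let $\mathcal R(S)$ be the space of $p\times p$ matrices whose rows outside $S$ vanish. Then $\mathcal S(S)=\sym\mathcal R(S)$ consists of the symmetric matrices that vanish on $(O\setminus S)\times(O\setminus S)$. Given $(P,C)$ and $\mu>0$, define
\[
\mathcal W(\mu)=\operatorname{span}\big\{e_c\,\big((\mu I-A)^{-j}g\big)^T:\ c\in C,\ g\text{ a generator},\ j=1,2\big\}\subseteq\mathcal R(C).
\]
If the conclusion of Lemma~\ref{lem:krylov} holds with $L\ge2$, the displayed matrices form a basis. We now show that only a large space can meet all the spaces $\mathcal W(\mu)$.

\begin{lemma}\label{lem:section}
Assume the conclusion of Lemma~\ref{lem:krylov}. If a subspace $\mathcal E\subseteq\mathcal R(C)$ satisfies $\mathcal E\cap\mathcal W(\mu)\neq\{0\}$ for all $\mu>0$, then $\dim\mathcal E\ge(L-1)/2$.
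\end{lemma}

\begin{proof}
Let $n=\dim\mathcal E$, and suppose that $2n+1<L$. Let $\mathcal K$ be the span of all $g$ and $Ag$, with $g$ a generator. A matrix in $\mathcal R(C)$ lies in $\mathcal W(\mu)$ if and only if each of its rows $y^T$ satisfies $(\mu I-A)^2y\in\mathcal K$. On $\mathcal E$, this is a homogeneous linear system in $n$ unknowns with coefficients of degree at most two in $\mu$. It has rank less than $n$ over $\R(\mu)$. By Cramer's rule, it has a nonzero polynomial solution of degree at most $2(n-1)$.

Let $y(\mu)^T$ be a nonzero row of this solution. The polynomial $(\mu I-A)^2y(\mu)$ has degree at most $2n$ and coefficients in $\mathcal K$. Substituting $Ag=\mu g-(\mu I-A)g$, we obtain
\begin{equation}\label{eq:section}
(\mu I-A)^2y(\mu)=\sum_g\alpha_g(\mu)g+(\mu I-A)\sum_g\beta_g(\mu)g
\end{equation}
for scalar polynomials $\alpha_g,\beta_g$ of degree at most $2n+1<L$.

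The linear map $\sum_jx_j\mu^j\mapsto\sum_jA^jx_j$ on vector polynomials annihilates every polynomial of the form $(\mu I-A)x(\mu)$. Applied to \eqref{eq:section}, it gives $\sum_g\alpha_g(A)g=0$, so all $\alpha_g$ vanish. Cancel one factor $\mu I-A$ and apply the map again to see that all $\beta_g$ vanish. Then $y=0$, a contradiction.
\end{proof}

The direct effects contribute the space
\[
\mathcal A=\{\sym(N\Gamma): N\text{ supported on }G[O]\}.
\]
The first assertion below, with its proof, is due to \citet{dettling}.

\begin{lemma}\label{lem:direct}
If $G[O]$ has no $2$-cycles, then $N\mapsto\sym(N\Gamma)$ is injective on the matrices supported on $G[O]$. Moreover, $\dim(\mathcal A\cap\mathcal S(S))\le\sum_{v\in S}(1+\deg(v))$ for all $S\subseteq O$.
\end{lemma}

\begin{proof}
If $\sym(N\Gamma)=0$, then $J=\Gamma^{-1/2}N\Gamma^{1/2}$ is skew-symmetric. Hence
\[
-\tr(JJ^T)=\tr(N^2)=\sum_vN_{v,v}^2\ge0,
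\]
and $N=0$. Now suppose that $\sym(N\Gamma)\in\mathcal S(S)$ and that $N$ vanishes on all edges with an endpoint in $S$. The same argument, applied to the principal submatrices indexed by $O\setminus S$, gives $N=0$. So the dimension is at most the number of such edges.
\end{proof}

For $a\in t$, write $C_a=C_t$, and let $\mathcal W_a(\mu)$ be the space defined by $(P_t,C_t)$. The following proposition is the main step. Its use of one moving point is modeled on the classical fact that secant varieties of curves have the expected dimension \citep{adlandsvik}.

\begin{proposition}\label{prop:independent}
Under the hypotheses of Theorem~\ref{thm:main}, let $A$ be generic. Then, for generic $\mu\in(0,\infty)^H$, the linear map
\[
\Psi:\ \big(N,(N_a)_{a\in H}\big)\mapsto\sym\Big(N\Gamma+\sum_{a\in H}N_a\Big),
\]
defined for $N$ supported on $G[O]$ and $N_a\in\mathcal W_a(\mu_a)$, is injective.
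\end{proposition}

\begin{proof}
Let $L=8r^3d$, and fix $A$ such that Lemma~\ref{lem:krylov} applies to every cluster. For $\mathcal T\subseteq H$, let $\Psi_{\mathcal T}$ be the restriction of $\Psi$ in which $N_a=0$ for $a\notin\mathcal T$. In the given bases, its matrix is rational in $\mu$ and has no poles on $(0,\infty)^H$. So $\Psi_{\mathcal T}$ is injective either for generic $\mu$ or for no $\mu$.

Suppose the claim fails, and choose a minimal $\mathcal T$ for which $\Psi_{\mathcal T}$ is never injective. By Lemma~\ref{lem:direct}, $\mathcal T\ne\emptyset$. Fix $\mu$ such that $\Psi_{\mathcal T\setminus\{a\}}$ is injective for all $a\in\mathcal T$, and let $\mathcal I$ be the image of $\Psi_{\mathcal T}$ at this $\mu$. Choose a maximal family $a_1,\dots,a_\nu\in\mathcal T$ with pairwise disjoint sets $C_{a_i}$, and let $S$ be the union of these sets. Then $\nu\ge1$ and $|S|\le r\nu$. We bound $\dim(\mathcal I\cap\mathcal S(S))$ in two ways.

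\emph{Lower bound.} Take $a\in\mathcal T$ and replace $\mu_a$ by an arbitrary $z>0$, keeping the other rates. The map $\Psi_{\mathcal T}$ still has a nonzero kernel element. Its component $N_a\in\mathcal W_a(z)$ is nonzero, because $\Psi_{\mathcal T\setminus\{a\}}$ is unchanged and injective. Moreover, $\sym N_a$ lies in the image of $\Psi_{\mathcal T\setminus\{a\}}$, which is contained in $\mathcal I$. Hence Lemma~\ref{lem:section} applies to
\[
\mathcal E=\{Y\in\mathcal R(C_a):\sym Y\in\mathcal I\}.
\]
The kernel of $\sym$ on $\mathcal R(C_a)$ has dimension $\binom{|C_a|}2$. Therefore,
\[
\dim\big(\mathcal I\cap\mathcal S(C_a)\big)\ge\frac{L-1}2-\binom r2\ge\frac{L-r^2}2 .
\]
Order the positions $\{v,w\}$ of a symmetric matrix arbitrarily. By Gaussian elimination, the dimension of a subspace equals the number of positions that occur as the first nonzero position of one of its elements. For $\mathcal I\cap\mathcal S(C_{a_i})$, all these positions meet $C_{a_i}$. A position meets at most two of the disjoint sets $C_{a_i}$. Consequently,
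\begin{equation}\label{eq:lower}
\dim\big(\mathcal I\cap\mathcal S(S)\big)\ge\frac{\nu(L-r^2)}4 .
\end{equation}

\emph{Upper bound.} By maximality, $C_a$ meets $S$ for every $a\in\mathcal T$. Thus $|\mathcal T|\le\sum_{v\in S}k(v)$. Each $\mathcal W_a(\mu_a)$ has dimension at most $2r^2$, so $\dim(\mathcal I/\mathcal A)\le2r^2|\mathcal T|$. With Lemma~\ref{lem:direct}, this gives
\begin{equation}\label{eq:upper}
\dim\big(\mathcal I\cap\mathcal S(S)\big)\le\sum_{v\in S}\big(1+\deg(v)+2r^2k(v)\big)\le r\nu\big(1+2r^2(d-1)\big).
\end{equation}

Together, \eqref{eq:lower} and \eqref{eq:upper} imply $L\le r^2+4r+8r^3(d-1)<8r^3d$, a contradiction.
\end{proof}

It remains to pass from the linear statement to the model.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $K_t$ and $\Phi_t$ are rational functions that vanish at infinity and have denominators of degree at most $2|H|$. They are therefore determined by their coefficients of $s^{-1},\dots,s^{-4|H|}$ at infinity, which are polynomials in $M$. In this way, we regard $\theta$ as a polynomial map. Let $\varrho$ be the generic rank of its Jacobian.

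\emph{Rank of the covariance map.} Fix $A$ as in Proposition~\ref{prop:independent}, and write $\eta=(B,F,D)$. The diagonal of $D$ is free. So there is a nonempty open set of $\eta$ on which Lemma~\ref{lem:expansion} applies and $\Psi$ is injective. Choose $\eta$ in this set such that $d\theta$ has rank $\varrho$ at $(A,\eta)$.

Consider the Jacobian of $(A,\eta)\mapsto\Sigma^{(m)}_{O,O}$, with the columns belonging to $\eta$ multiplied by $m$. By \eqref{eq:expansion}, it converges as $m\to\infty$ to
\[
\mathcal J:(\dot A,\dot\eta)\mapsto(\partial_A\Gamma)\dot A+(\partial_\eta\Gamma^{(1)})\dot\eta .
\]
Suppose that $\mathcal J(\dot A,\dot\eta)=0$. Applying $Y\mapsto-\sym(AY)$ gives $\sym(\dot A\Gamma+\sum_a\dot Y_a)=0$, where the derivative of $Y_a$ in direction $\dot\eta$ is
\[
\dot Y_a=(\dot U_a\Gamma+\dot Z_a)(\mu_aI-A^T)^{-1}-\dot\mu_a(U_a\Gamma+Z_a)(\mu_aI-A^T)^{-2}\in\mathcal W_a(\mu_a).
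\]
Injectivity of $\Psi$ yields $\dot A=0$ and $\dot Y_a=0$ for all $a$. Comparing coefficients in the basis of $\mathcal W_a(\mu_a)$, we find
\[
\dot U_a=\dot Z_a=\dot\mu_aU_a=\dot\mu_aZ_a=0 .
\]
By \eqref{eq:partial}, the derivatives of all $K_t$ and $\Phi_t$ vanish. Thus $\ker\mathcal J\subseteq\ker d\theta$, and $\mathcal J$ has rank at least $\varrho$. Rank is lower semicontinuous, so the rational map $M\mapsto\Sigma_{O,O}$ has generic rank at least $\varrho$.

\emph{Finiteness.} By \eqref{eq:spectrum}, $\Sigma_{O,O}$ is constant on the fibers of $\theta$. Hence the joint map $M\mapsto(\theta,\Sigma_{O,O})$ has generic rank $\varrho$. In characteristic zero, generic rank equals transcendence degree. It follows that every coordinate $f$ of $\theta$ is algebraic over the field generated by the entries of $\Sigma_{O,O}$. So there are polynomials $c_0,\dots,c_n$ with
\[
\sum_{j=0}^nc_j(\Sigma_{O,O})\,f(M)^j=0,
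\]
where $c_n(\Sigma_{O,O})$ is not identically zero in $M$. By continuity, this identity holds for every stable matrix supported on $G$. For generic $M$ we have $c_n(\Sigma_{O,O})\ne0$, and then $f(M')$ takes at most $n$ values among all $M'$ with $\Sigma'_{O,O}=\Sigma_{O,O}$. Since $\theta$ has finitely many coordinates, the theorem follows.
\end{proof}

\section{An application involving highly connected graphs}\label{sec:connected}

We use the directed form of the Gy\H{o}ri--Lov\'asz theorem \citep{lovasz}: if a directed graph on $p$ nodes is $q$-connected, $v_1,\dots,v_q$ are distinct nodes, and $n_1,\dots,n_q$ are positive integers with sum $p$, then the graph contains node-disjoint directed trees with roots $v_i$ and $n_i$ nodes.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $d$ be the largest load, so that $\lfloor p/r\rfloor\ge8r^3d$. For a cluster $t$, take as roots the nodes in $P_t\cup C_t$ and, for each $u\in P_t\cap C_t$, one further observed parent of $u$. These $q=|P_t|+|C_t|\le r$ roots can be chosen distinct, since every node has at least $r$ parents other than itself. The cited theorem provides disjoint trees with at least $\lfloor p/r\rfloor$ nodes each. Theorem~\ref{thm:main} applies.

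(b) For each $S\subseteq O$, at least $p|S|$ clusters have a child in $S$. By Hall's theorem, we can assign to each $v\in O$ a set of $p$ clusters with child $v$, using no cluster twice. In each cluster assigned to $v$, give weight $b_a=1$ to one edge $a\to v$. Set all other entries of $B$ and $F$ to zero, and let $D$ be diagonal with distinct negative entries. In Lemma~\ref{lem:expansion}, we then have
\[
\frac{\partial Y_a}{\partial b_a}=\frac2{\mu_a}\,e_v\big((\mu_aI-A)^{-1}e_v\big)^T .
\]
The graph $G[O]$ has a spanning directed tree with root $v$. By Lemma~\ref{lem:krylov}, the vectors $A^je_v$, $0\le j<p$, form a basis for generic $A$. By partial fractions, so do the $p$ vectors $(\mu_aI-A)^{-1}e_v$. Hence the displayed matrices, over all $v$, span $\R^{p\times p}$.

By \eqref{eq:expansion}, the derivative of $\Sigma_{O,O}$ with respect to $B$ alone is onto the symmetric matrices for large $m$. It is therefore onto for generic $M$. Both claims follow from the implicit function theorem.
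\end{proof}

\section{An extension involving reporter nodes}\label{sec:reporters}

Theorem~\ref{thm:main} assumes a known graph with direct edges among the observed nodes. We now drop both assumptions. Fix $o\in O$ and attach $n$ further observed nodes, called \emph{reporters}, that have no children and satisfy
\[
dX_j=(\beta_jX_o-\lambda_jX_j)\,d\tau+\sqrt2\,dW_j,\qquad j=1,\dots,n .
\]
The symbols $G$, $O$, $M$ and $\Sigma$ continue to refer to the system without reporters. Let
\[
z(s)=(sI-M)^{-1}\Sigma e_o=\int_0^\infty e^{-s\tau}\operatorname{Cov}\big(X(\tau),X_o(0)\big)\,d\tau .
\]
The reporters sample this function, as the filter banks of \citet{byrnes} do, and the use of generic sample points goes back at least to \citet{sontag}. What is new here is that the number of reporters need not grow with the network, although the degree of $z$ does.

For $v\in O$, let $\mathcal N_v$ consist of $v$ and all nodes with a directed path to $v$ whose interior nodes are hidden. The \emph{local size} of a graph is $\max_v|\mathcal N_v|$. Write $\an(v)$ for the set of ancestors of $v$, including $v$.

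\begin{theorem}\label{thm:reporters}
Let $n\ge d^2+2$, where $d\ge1$.
\begin{itemize}
\item[(a)] For every stable $M$ and generic $(\lambda,\beta)\in(0,\infty)^n\times\R^n$, the following holds. Let $M'$ be stable and supported on any graph of local size at most $d$, with observed nodes $O$ and any set of hidden nodes. If $M'$, with some reporter parameters, yields the same covariance on $O$ and the reporters, then $z'_O=z_O$.
\item[(b)] If $G$ has a spanning directed tree and $M$ is generic, then $M$ has distinct eigenvalues, and the poles of $z_v$ are exactly the eigenvalues of $M_{\an(v),\an(v)}$.
\end{itemize}
\end{theorem}

Suppose that (b) applies, that $G$ has local size at most $d$, and that every hidden node has a descendant in $O$. Then $z_O$ has exactly $p+|H|$ poles, all of which must be eigenvalues of $M'$. So the snapshot determines the spectrum of $M$, and $|H|$ is the least number of hidden nodes in any explanation of local size at most $d$. The snapshot also determines the ancestral relations in $O$, because $u\in\an(v)$ if and only if every pole of $z_u$ is a pole of $z_v$.

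\begin{proof}
(a) Denote covariances in the enlarged system by $\sigma$. For reporters $i,j$ and a node $v$ of $G$, the Lyapunov equation gives
\begin{equation}\label{eq:reporter}
\sigma_{vj}=\beta_jz_v(\lambda_j),\qquad
(\lambda_i+\lambda_j)\sigma_{ij}=\beta_i\sigma_{oj}+\beta_j\sigma_{oi}+2\delta_{ij}.
\end{equation}

\emph{Reporter parameters.} Put $f_j=z_o(\lambda_j)$, which is nonzero for generic $\lambda_j$. Any other reporter parameters with the same observed covariance solve the second set of equations in \eqref{eq:reporter}. Write them as $\lambda_i+x_i$ and $\beta_i(1+y_i)$. Then
\[
x_i(1+\beta_i^2f_i)=\lambda_i\beta_i^2f_iy_i,\qquad
(x_i+x_j)\frac{f_i+f_j}{\lambda_i+\lambda_j}=y_if_j+y_jf_i\quad(i\ne j).
\]
The coefficients of this linear system are polynomial in $\beta$. At $\beta=0$ it forces $x=0$ and $y_i/f_i+y_j/f_j=0$ for $i\neq j$, hence $y=0$ because $n\ge3$. So it has only the zero solution for generic $(\lambda,\beta)$. By \eqref{eq:reporter}, we obtain $z'_O(\lambda_j)=z_O(\lambda_j)$ for all $j$.

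\emph{Local relations.} Eliminating the hidden coordinates from $(sI-M')z'=\Sigma'e_o$ gives
\begin{equation}\label{eq:local}
\big(sI-A'-B'(sI-D')^{-1}F'\big)z'_O(s)=\Sigma'_{O,o}+B'(sI-D')^{-1}\Sigma'_{H',o}.
\end{equation}
For $v\in O$, let $O_v$ and $H_v$ be the observed and hidden parts of $\mathcal N_v$ in the graph of $M'$, and let $h=|H_v|$. Multiply row $v$ of \eqref{eq:local} by $\det(sI-D'_{H_v,H_v})$. The result is a linear relation with constant coefficients among the functions
\[
s^{h+1}z'_v(s),\qquad s^lz'_u(s),\qquad s^l\qquad(u\in O_v,\ 0\le l\le h).
\]
There are at most $(h+1)(d-h+1)+1\le d^2+2\le n$ of them. The same relation holds with $z$ in place of $z'$ at the points $\lambda_1,\dots,\lambda_n$.

On a space of rational functions of dimension at most $n$, evaluation at $n$ generic points is injective. Only finitely many spaces occur here, one for each choice of $(v,O_v,h)$, and they depend on $M$ alone. For generic $\lambda$, the relation therefore holds identically for $z$. Thus $z_O$ solves \eqref{eq:local}. The matrix on the left is invertible for large $s$, so $z_O=z'_O$.

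(b) The eigenvalues are generically distinct because the diagonal of $M$ is free. For $S=\an(v)$, we have $z_S=(sI-M_{S,S})^{-1}(\Sigma e_o)_S$. Apply Lemma~\ref{lem:krylov} to $G$ and the pair $(\{o\},\emptyset)$. It shows that $\Sigma e_o$ is a cyclic vector of $M$, so no left eigenvector of $M$ is orthogonal to it. Left eigenvectors of $M_{S,S}$, extended by zero, are left eigenvectors of $M$.

Next apply the lemma to the reversal of $G[S]$ and the pair $(\emptyset,\{v\})$. It shows that $e_v$ is a cyclic vector of $M_{S,S}^T$, so no right eigenvector of $M_{S,S}$ vanishes at $v$. Hence $z_v$ has a nonzero residue at each eigenvalue of $M_{S,S}$.
\end{proof}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:krylov}}
The vectors in question are rational in $A$, so it suffices to find one stable $A$ for which they are independent. Give weight $1$ to the edges of all trees. For each $u\in P\cap C$, also give weight $1$ to one edge from $T'_u$ to $u$. Set all other off-diagonal entries to zero. Since such a node $u$ is the root of $T_u$, the chosen edges form a forest of directed trees. Choose diagonal entries $-\lambda_v$ with the $\lambda_v$ positive, distinct and decreasing along the chosen edges.

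For each node $b$, there is a vector $w_b$ with $A^Tw_b=-\lambda_bw_b$ that is positive on the ancestors of $b$ in the forest and zero elsewhere. Indeed, set $(w_b)_b=1$ and $(w_b)_a=(w_b)_{a'}/(\lambda_a-\lambda_b)$ for each edge $a\to a'$ on the path from the root to $b$. Multiplying $A\Gamma+\Gamma A^T=-2I$ by $w_b$ gives
\[
\Gamma w_b=2(\lambda_bI-A)^{-1}w_b .
\]
The $(v,a)$ entry of $(\lambda_bI-A)^{-1}$ is positive if $a$ is an ancestor of $v$ in the forest, and zero otherwise. So $\Gamma w_b$ is positive on the component of $b$ and zero elsewhere.

Suppose that
\[
\sum_{u\in P}f_u(A)\Gamma e_u+\sum_{c\in C}h_c(A)e_c=0
\]
for polynomials of degree less than $L$. The component containing $T'_u$ is $T'_u$ or $T'_u\cup T_u$, and $u$ is its only element of $P$. For $b\in T'_u$, the vector $w_b$ is supported on $T'_u$, which is disjoint from $C$. Multiplying the relation by $w_b^T$ thus gives $f_u(-\lambda_b)=0$. There are at least $L$ such nodes $b$, so $f_u=0$.

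For $b\in T_c$, the only ancestor of $b$ in $C$ is $c$. Multiplying the remaining relation by $w_b^T$ gives $h_c(-\lambda_b)=0$, and hence $h_c=0$. \qed

\subsection{Proof of Remark~\ref{rem:entries}}
We first show that $\theta$ has finite generic fibers. For a single hidden node, Example~\ref{ex:single} shows that $\Phi_t$ determines $\mu$ and $b$ up to sign, and $K_t$ then determines $f$.

For a path $u\to a_1\to\dots\to a_n\to v$, let $\mu_1,\dots,\mu_n$ be the rates and $\beta_0,\dots,\beta_n$ the consecutive edge weights. Then
\[
(K_t)_{v,u}=\frac{\beta_0\cdots\beta_n}{\prod_{i=1}^n(s+\mu_i)},\qquad
(\Phi_t)_{v,v}=2\sum_{j=1}^n\prod_{i=j}^n\frac{\beta_i^2}{\mu_i^2-s^2}.
\]
If all weights are nonzero, $K_t$ determines the rates up to order. The summands of $\Phi_t$ have different orders of decay at infinity. For each ordering of the rates, $\Phi_t$ therefore determines $\beta_1^2,\dots,\beta_n^2$, and $K_t$ then determines $\beta_0$ up to sign.

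Hence the rank $\varrho$ in the proof of Theorem~\ref{thm:main} equals the number of edges of $G$. That proof shows that $M\mapsto\Sigma_{O,O}$ has the same generic rank. So every entry of $M$ is algebraic over the field generated by $\Sigma_{O,O}$, and the finiteness argument applies to these entries. \qed

\end{document}
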